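\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\khigh}{\kappa_{\rm high}}
\newcommand{\al}[1]{\textsf{#1}}

\title{A short proof of the $\calO(\epsilon^{-(p+1)/p})$ complexity bound\\
       for Objective-Function-Free adaptive regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton, Jerad and Toint showed that an adaptive regularization method which
uses derivatives up to degree $p$, but no value of the objective function,
reduces the gradient's norm to $\epsilon_1$ in $\calO(\epsilon_1^{-(p+1)/p})$
iterations. A short, self-contained proof of their theorem is given here, for
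the same algorithm, under the same assumptions and with a constant no larger
than theirs. It rests on one fact: the objective function, which may increase
from one iterate to the next, decreases at every iteration once a fixed multiple
of $1/\nu_k$ is added to it, where $\nu_k$ is the parameter in which the method
accumulates its steplengths. Their bound for second-order points follows in a few
more lines. The proof also shows that, for $p=2$, the
$\calO(\epsilon_1^{-3/2})$ bound needs no assumption on negative curvature.
\end{abstract}

{\small\textbf{Keywords:} nonconvex optimization, objective-function-free
optimization (OFFO), adaptive regularization, evaluation complexity, Lyapunov
function.}

\section{Introduction}

The subject of this note is the worst-case analysis of \al{OFFAR$p$}, the
Objective-Function-Free Optimization (OFFO) method of Gratton, Jerad and Toint
\cite{GJT}. Their main result \cite[Theorem~3.10]{GJT} is that it finds an
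$\epsilon$-approximate first-order point in $\calO(\epsilon^{-(p+1)/p})$
iterations, as do the regularization methods which evaluate the objective
function \cite{NP,CGT,BGMST}. For these latter methods, an acceptance test
enforces descent and the bound comes from a telescoping sum. \al{OFFAR$p$} has no
such test, and the objective may increase as long as the regularization
parameter is small compared with an unknown Lipschitz constant.

We know of two ways around this difficulty. The first, used for first-order
methods in \cite{WWB,GS}, for \al{OFFAR$p$} in \cite{GJT} and for a
random-subspace variant (assuming bounded gradients) in \cite{BGMT}, cuts the run
at the iteration where the parameter crosses a threshold. One must then bound the
index of that iteration, the overshoot, the value of the objective at that point
and the later growth of the parameter, before counting the remaining iterations.
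The second was developed in \cite{GJTsto} for a stochastic variant with a more
restrictive choice of parameter. It avoids the cut, but treats short and long steps
separately, bounds a sum of powers of the steplengths by the logarithm of the
parameter, and solves the resulting implicit inequality with the Lambert function.
Related rates are known for other function-free algorithms, which use secant
approximations \cite{CJW} or a higher regularization power with a weight fixed in
advance \cite{MT}. Can \al{OFFAR$p$} itself be analyzed, like its classical
counterparts, by a single telescoping sum starting at iteration zero? We show
that it can.

The argument has two steps: all steps of the algorithm are bounded by a constant,
and therefore $f(x_k)$ plus a multiple of $1/\nu_k$ is a Lyapunov function. The
first step streamlines estimates of \cite{GJT,GJTsto}, as we point out where they
occur. The second is, to our knowledge, new for this method, although correcting the
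objective by an auxiliary telescoping term is a familiar device. In the analysis
of stochastic Adagrad \cite{WZMC,JWW}, for instance, that term is proportional to
the stepsize times the squared gradient norm. No result of these papers is needed
in our proofs.

Section~\ref{algo-s} recalls the assumptions and the algorithm.
Section~\ref{complexity-s} proves the first-order bound and checks that it implies
the original one, constants included. Second-order points are the object of
Section~\ref{2nd-s}, and Section~\ref{concl-s} concludes.

\section{The problem and the OFFO regularization method}\label{algo-s}

The setting is that of \cite{GJT}. One wishes to minimize $f:\R^n\to\R$ using its
derivatives of degree $1$ to $p$, where $p\geq1$. We write $\|\cdot\|$ for the
Euclidean norm and for the norms it induces on tensors, and $\nabla_x^if(x)[d]^i$
for the $i$th derivative of $f$ at $x$ along $d$. The assumptions are as follows.

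\medskip\noindent
\textbf{AS.1} $f$ is of class $C^p$ on $\R^n$.

\smallskip\noindent
\textbf{AS.2} $f$ is bounded below on $\R^n$ by a constant $\flow$.

\smallskip\noindent
\textbf{AS.3} For some $L_p\geq0$ and all $x,y\in\R^n$,
$\|\nabla_x^pf(x)-\nabla_x^pf(y)\|\leq L_p\|x-y\|$.

\smallskip\noindent
\textbf{AS.4} For some $\khigh\leq0$, $\nabla_x^if(x)[d]^i\geq\khigh$ whenever
$x\in\R^n$, $\|d\|\leq1$ and $2\leq i\leq p$.

\medskip\noindent
The last of these is void if $p=1$.

\subsection{The \al{OFFAR$p$} algorithm}

Let $g_k=\nabla_x^1f(x_k)$, and define the Taylor polynomial and the regularized
model by
\[
T_{f,p}(x,s)=f(x)+\sum_{i=1}^p\frac{1}{i!}\nabla_x^if(x)[s]^i,
\qquad
m_k(s)=T_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1}.
\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 2.1: \al{OFFAR$p$} \cite{GJT}}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\R^n$, $\nu_0>0$,
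  $\epsilon_1\in(0,1]$, $\theta_1>1$ and $\vartheta\in(0,1]$, and let $k=0$.
\item[Step 1: Termination test.] If $\|g_k\|\leq\epsilon_1$, return
  $x_\epsilon=x_k$.
\item[Step 2: Step.] If $k=0$, take $\sigma_0=\nu_0$. If $k>0$, take any
  \begin{equation}\label{sigma}
  \sigma_k\in\big[\vartheta\nu_k,\,\max(\nu_k,\mu_{1,k})\big],
  \quad\mbox{where}\quad
  \mu_{1,k}=\frac{p!\,\|g_k\|}{\|s_{k-1}\|^p}-\theta_1\sigma_{k-1}.
  \end{equation}
  Find any $s_k$ such that
  \begin{gather}
  m_k(s_k)<m_k(0),\label{descent}\\
  p!\,\|\nabla_s^1T_{f,p}(x_k,s_k)\|\leq\theta_1\sigma_k\|s_k\|^p.\label{gradstep}
  \end{gather}
\item[Step 3: Updates.] Let $x_{k+1}=x_k+s_k$ and
  \begin{equation}\label{nu}
  \nu_{k+1}=\nu_k\big(1+\|s_k\|^{p+1}\big),
  \end{equation}
  and return to Step~1 with $k+1$ in place of $k$.
\end{description}
\end{minipage}}
\end{center}

\noindent
The value $f(x_k)$ cancels in \eqref{descent}, so it is never needed. Since
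\eqref{descent} is strict, $s_k\neq0$. The lemmas below concern every iteration
$k$ at which a step is computed, and every choice of $\sigma_k$ and $s_k$ that
Step~2 permits.

\section{Evaluation complexity for first-order points}\label{complexity-s}

Under AS.1 and AS.3, the Taylor error bounds
\begin{equation}\label{taylor}
\|\nabla_x^jf(x+s)-\nabla_s^jT_{f,p}(x,s)\|\leq\frac{L_p}{(p+1-j)!}\|s\|^{p+1-j}
\qquad(j=0,\ldots,p)
\end{equation}
hold for all $x$ and $s$. (The case $j=p$ is AS.3, and case $j$ follows from case
$j+1$ by integration from $0$ to $s$.) We first record their usual consequences,
as in \cite{BGMST,GJT}.

\begin{lemma}\label{basic}
Under AS.1 and AS.3,
\begin{gather}
(p+1)!\,\big[f(x_k)-f(x_{k+1})\big]\geq(\sigma_k-L_p)\|s_k\|^{p+1},\label{fdecr}\\
p!\,\|g_{k+1}\|\leq(L_p+\theta_1\sigma_k)\|s_k\|^p,\label{gnext}\\
\vartheta\nu_0\leq\vartheta\nu_k\leq\sigma_k\leq\max[\nu_k,L_p].\label{signu}
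\end{gather}
\end{lemma}

\begin{proof}
Combine \eqref{taylor} for $j=0$ with \eqref{descent} to obtain \eqref{fdecr}, and
\eqref{taylor} for $j=1$ with \eqref{gradstep} to obtain \eqref{gnext}. The latter,
at iteration $k-1$, says that $\mu_{1,k}\leq L_p$. Hence \eqref{signu} follows from
\eqref{sigma}, \eqref{nu} and $\sigma_0=\nu_0$.
\end{proof}

\noindent
We next show that the steps are uniformly bounded. The reason is that a long step
increases $\nu_k$ at least as fast as it can increase the gradient. Let
\begin{equation}\label{etagamma}
\eta=\sum_{i=2}^p\left[\frac{(p+1)!\,|\khigh|}{i!\,\vartheta\nu_0}\right]^{\frac{1}{p+1-i}}
\quad\mbox{and}\quad
\gamma=(1+\theta_1)\frac{L_p}{\nu_0}+\theta_1 .
\end{equation}

\begin{lemma}\label{steps}
Under AS.1, AS.3 and AS.4,
\[
\|s_0\|\leq\delta_0:=\eta+\left(\frac{(p+1)!\,\|g_0\|}{\nu_0}\right)^{\frac1p}
\quad\mbox{and}\quad
\|s_k\|\leq\delta_1:=\eta+\left(\frac{(p+1)\gamma}{\vartheta}\right)^{\frac1p}
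\quad(k\geq1).
\]
\end{lemma}

\begin{proof}
Let $t=\|s_k\|$ and $r_1=\big((p+1)!\,\|g_k\|/\sigma_k\big)^{1/p}$, and let
$r_2,\ldots,r_p$ be the terms of the sum defining $\eta$. By \eqref{descent} and AS.4,
\[
\frac{\sigma_k}{(p+1)!}\,t^{p+1}<\|g_k\|\,t+\sum_{i=2}^p\frac{|\khigh|}{i!}\,t^i .
\]
Dividing by the left-hand side and using $\sigma_k\geq\vartheta\nu_0$ gives
$1<\sum_{i=1}^p(r_i/t)^{p+1-i}$. If we had $t\geq\sum_{i=1}^pr_i$, each ratio
$r_i/t$ would lie in $[0,1]$ and this sum would be at most
$\sum_{i=1}^pr_i/t\leq1$. Thus $t<\eta+r_1$, which settles the case $k=0$.
For $k\geq1$, we use \eqref{gnext}, \eqref{signu}, the inequality
$u^p\leq1+u^{p+1}$ for $u\geq0$, and \eqref{nu}:
\begin{equation}\label{gnu}
p!\,\|g_k\|
\leq\gamma\nu_{k-1}\|s_{k-1}\|^p
\leq\gamma\nu_{k-1}\big(1+\|s_{k-1}\|^{p+1}\big)
=\gamma\nu_k .
\end{equation}
Since $\nu_k\leq\sigma_k/\vartheta$, this gives $r_1^p\leq(p+1)\gamma/\vartheta$.
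\end{proof}

\noindent
The inequality $t<\eta+r_1$ is \cite[Lemma~3.6]{GJT} without its factor two, and is an
instance of a classical bound on polynomial roots \cite{Walsh}. The idea of
controlling $\|g_k\|/\nu_k$ through the previous update of $\nu$ occurs, for the
threshold iteration, in the proof of \cite[Lemma~3.7]{GJT} and, in expectation, in
\cite[Lemma~3.2]{GJTsto}.

We now come to the main point. Define
\begin{equation}\label{Phi}
\Phi_k=2(p+1)!\,\big[f(x_k)-\flow\big]+\frac{M}{\nu_k},
\end{equation}
where
\begin{equation}\label{M}
M=\max\left[2L_p\nu_0\big(1+\delta_0^{p+1}\big),\;
            \frac{L_p^2}{\vartheta}\big(1+\delta_1^{p+1}\big)\right].
\end{equation}

\begin{lemma}\label{lyapunov}
Under AS.1--AS.4,
\begin{equation}\label{Phidecr}
\Phi_k-\Phi_{k+1}\geq\sigma_k\|s_k\|^{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{nu}, $1/\nu_k-1/\nu_{k+1}=\|s_k\|^{p+1}/\nu_{k+1}$. With \eqref{fdecr},
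this gives
\[
\Phi_k-\Phi_{k+1}\geq\left(2\sigma_k-2L_p+\frac{M}{\nu_{k+1}}\right)\|s_k\|^{p+1},
\]
so it is enough to check that
\begin{equation}\label{key}
\sigma_k+\frac{M}{\nu_{k+1}}\geq2L_p .
\end{equation}
For $k=0$, Lemma~\ref{steps} gives $\nu_1\leq\nu_0(1+\delta_0^{p+1})$, and hence
$M/\nu_1\geq2L_p$. For $k\geq1$, it gives
$\nu_{k+1}\leq(1+\delta_1^{p+1})\nu_k\leq(1+\delta_1^{p+1})\sigma_k/\vartheta$, and
the left-hand side of \eqref{key} is then at least
$\sigma_k+L_p^2/\sigma_k\geq2L_p$.
\end{proof}

\noindent
One summation now bounds both the regularization parameter and the number of
iterations.

\begin{theorem}\label{main}
Under AS.1--AS.4, the \al{OFFAR$p$} algorithm returns a point $x_\epsilon$ with
$\|\nabla_x^1f(x_\epsilon)\|\leq\epsilon_1$ after at most
\[
\kappa_g\,\Phi_0\,\epsilon_1^{-\frac{p+1}{p}}+2
\]
iterations and evaluations of $\{\nabla_x^if\}_{i=1}^p$, where $\Phi_0$ is given by
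\eqref{Phi},
\[
\kappa_g=\bar\sigma^{\frac1p}
\left[\frac{1}{p!}\left(\frac{L_p}{\vartheta\nu_0}+\theta_1\right)\right]^{\frac{p+1}{p}}
\quad\mbox{and}\quad
\bar\sigma=\max\left[\nu_0+\frac{\Phi_0}{\vartheta},\,L_p\right].
\]
\end{theorem}

\begin{proof}
Suppose that the steps $s_0,\ldots,s_{N-1}$ have been computed. By \eqref{nu},
\eqref{signu}, \eqref{Phidecr} and $\Phi_N\geq0$,
\begin{equation}\label{sum}
\vartheta(\nu_N-\nu_0)=\sum_{k=0}^{N-1}\vartheta\nu_k\|s_k\|^{p+1}
\leq\sum_{k=0}^{N-1}\sigma_k\|s_k\|^{p+1}\leq\Phi_0 .
\end{equation}
Thus $\vartheta\nu_0\leq\sigma_k\leq\bar\sigma$ for $k<N$, again by \eqref{signu},
and \eqref{gnext} yields
\begin{equation}\label{gsum}
\|g_{k+1}\|^{\frac{p+1}{p}}
\leq\left[\frac{\sigma_k}{p!}\left(\frac{L_p}{\vartheta\nu_0}+\theta_1\right)\right]^{\frac{p+1}{p}}
\|s_k\|^{p+1}
\leq\kappa_g\,\sigma_k\|s_k\|^{p+1}.
\end{equation}
The termination test failed at $x_1,\ldots,x_{N-1}$, so summing \eqref{gsum} and using
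\eqref{sum} gives $(N-1)\,\epsilon_1^{(p+1)/p}\leq\kappa_g\Phi_0$. The algorithm
therefore stops. When it does so after $N$ steps, it has evaluated derivatives at
$N+1$ points.
\end{proof}

\noindent
This completes the proof of the complexity bound. To see that nothing has been lost, we
compare it with the original statement, whose constants are, in our notation,
\begin{align*}
\kappa_1&=1+2^{2p+1}\Big[\eta^{p+1}+\big((p+1)\gamma/\vartheta\big)^{\frac{p+1}{p}}\Big],\\
\nu_{\max}&=\max\Big[\nu_0\big(1+(2\delta_0)^{p+1}\big),\;2\kappa_1L_p/\vartheta\Big],\\
D&=f(x_0)-\flow+\frac{1}{(p+1)!}\left(\frac{L_p}{\nu_0}\nu_{\max}+\vartheta\nu_0\right),\\
\sigma_{\max}&=\max\big[2(p+1)!\,D/\vartheta+\nu_{\max},\;L_p,\;\nu_0\big],\\
\kappa_{\rm OFFARp}&=2(p+1)!\,\sigma_{\max}^{\frac1p}
  \left[\frac{1}{p!}\left(\frac{L_p}{\vartheta\nu_0}+\theta_1\right)\right]^{\frac{p+1}{p}}.
\end{align*}

\begin{corollary}[Theorem~3.10 of \cite{GJT}]\label{original}
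Under AS.1--AS.4, the number of iterations and derivative evaluations of
\al{OFFAR$p$} is at most
\[
\left[\kappa_{\rm OFFARp}\,D
+\left(\frac{2L_p}{\vartheta p!}\left(\frac{L_p}{\nu_0}+\theta_1\right)\right)^{\frac{p+1}{p}}\right]
\epsilon_1^{-\frac{p+1}{p}}+2 .
\]
This remains true without the second term in the square brackets.
\end{corollary}

\begin{proof}
The inequality $(a+b)^{p+1}\leq2^p(a^{p+1}+b^{p+1})$ for $a,b\geq0$ gives
$1+\delta_1^{p+1}\leq\kappa_1$, so that $M\leq2L_p\nu_{\max}$. Since also
$\nu_0\leq\nu_{\max}$, we obtain
\begin{equation}\label{compare}
\Phi_0\leq2(p+1)!\,D\quad\mbox{and}\quad\bar\sigma\leq\sigma_{\max},
\end{equation}
and hence $\kappa_g\Phi_0\leq\kappa_{\rm OFFARp}D$.
\end{proof}

\noindent
The proof also shows how little of AS.4 is used. For the method based on gradients
and Hessians, this assumption can be dropped.

\begin{corollary}\label{noAS4}
Let $p=2$. Under AS.1--AS.3 alone, Lemma~\ref{lyapunov} and Theorem~\ref{main} hold
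if one takes
\[
\khigh=-2\big[f(x_0)-\flow\big]-\frac{2L_2^2}{3\vartheta\nu_0}-\frac{L_2}{3}
\]
in \eqref{etagamma}. In particular, \al{OFFAR2} stops after
$\calO(\epsilon_1^{-3/2})$ iterations.
\end{corollary}

\begin{proof}
Inequality \eqref{key} is trivial if $\sigma_k\geq2L_2$, and the bound on $\|s_k\|$ in
Lemma~\ref{steps} uses AS.4 only at $x_k$. It is thus enough to verify the inequality
in AS.4 at the iterates for which $\sigma_k<2L_2$. For these, $\nu_k<2L_2/\vartheta$, and
\eqref{fdecr} and \eqref{nu} give
\[
6\big[f(x_k)-f(x_0)\big]\leq L_2\sum_{j=0}^{k-1}\|s_j\|^3
\leq\frac{L_2\nu_k}{\nu_0}\leq\frac{2L_2^2}{\vartheta\nu_0}.
\]
Moreover, if $\|d\|\leq1$, then \eqref{taylor} with $j=0$ and $s=\pm d$ gives
\[
2\flow\leq f(x_k+d)+f(x_k-d)\leq2f(x_k)+\nabla_x^2f(x_k)[d]^2+\frac{L_2}{3}.
\]
These two inequalities imply that $\nabla_x^2f(x_k)[d]^2\geq\khigh$.
\end{proof}

\section{Second-order optimality}\label{2nd-s}

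Let now $p\geq2$ and $\beta_k=\max\big[0,-\lambda_{\min}[\nabla_x^2f(x_k)]\big]$.
Given $\epsilon_2\in(0,1]$ and $\theta_2>1$, the \al{MOFFAR$p$} algorithm
\cite[Algorithm~4.1]{GJT} is obtained from Algorithm~2.1 by three changes. It stops
only if both $\|g_k\|\leq\epsilon_1$ and $\beta_k\leq\epsilon_2$. The upper end of the
interval in \eqref{sigma} becomes $\max(\nu_k,\mu_{1,k},\mu_{2,k})$, where
\[
\mu_{2,k}=\frac{(p-1)!\,\beta_k}{\|s_{k-1}\|^{p-1}}-\theta_2\sigma_{k-1}.
\]
Finally, the step must also satisfy
\begin{equation}\label{curvstep}
(p-1)!\,\lambda_{\min}[\nabla_s^2T_{f,p}(x_k,s_k)]\geq-\theta_2\sigma_k\|s_k\|^{p-1}.
\end{equation}
Since the decrease of $\Phi_k$ does not depend on the termination test, there is
little to add.

\begin{theorem}\label{main2}
Let $p\geq2$. Under AS.1--AS.4, the \al{MOFFAR$p$} algorithm returns a point
$x_\epsilon$ with $\|\nabla_x^1f(x_\epsilon)\|\leq\epsilon_1$ and
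$\lambda_{\min}[\nabla_x^2f(x_\epsilon)]\geq-\epsilon_2$ after at most $R\,\Phi_0+2$
iterations and evaluations of $\{\nabla_x^if\}_{i=1}^p$, where
\[
R=\max\left[\kappa_g\,\epsilon_1^{-\frac{p+1}{p}},\,
            \kappa_H\,\epsilon_2^{-\frac{p+1}{p-1}}\right]
\quad\mbox{and}\quad
\kappa_H=\bar\sigma^{\frac{2}{p-1}}
\left[\frac{1}{(p-1)!}\left(\frac{L_p}{\vartheta\nu_0}+\theta_2\right)\right]^{\frac{p+1}{p-1}}.
\]
If $p=2$, AS.4 may be dropped as in Corollary~\ref{noAS4}.
\end{theorem}

\begin{proof}
By \eqref{curvstep} and \eqref{taylor} for $j=2$,
\begin{equation}\label{betanext}
(p-1)!\,\beta_{k+1}\leq(L_p+\theta_2\sigma_k)\|s_k\|^{p-1}.
\end{equation}
Hence $\mu_{2,k}\leq L_p$ for $k\geq1$, and \eqref{signu} still holds. The proofs of
Section~\ref{complexity-s} use \eqref{sigma} only through \eqref{signu}. So if $N$ steps
have been computed, \eqref{sum}, \eqref{gsum} and
$\vartheta\nu_0\leq\sigma_k\leq\bar\sigma$ remain valid, also in the setting of
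Corollary~\ref{noAS4}. Raising \eqref{betanext} to the power $(p+1)/(p-1)$ gives
\[
\beta_{k+1}^{\frac{p+1}{p-1}}\leq\kappa_H\,\sigma_k\|s_k\|^{p+1}.
\]
This and \eqref{gsum} show that $1<R\,\sigma_k\|s_k\|^{p+1}$ whenever either part of
the termination test fails at $x_{k+1}$. Summing for $k=0,\ldots,N-2$ yields
$N-1\leq R\,\Phi_0$.
\end{proof}

\noindent
The constant $\kappa_{\rm MOFFARp}$ of \cite{GJT} is
$2(p+1)!\max[\kappa_g,\kappa_H]$ with $\sigma_{\max}$ in place of $\bar\sigma$. By
\eqref{compare}, the bound of Theorem~\ref{main2} is therefore at most
\[
\kappa_{\rm MOFFARp}\,D\,
\max\left[\epsilon_1^{-\frac{p+1}{p}},\epsilon_2^{-\frac{p+1}{p-1}}\right]+2,
\]
which implies \cite[Theorem~4.3]{GJT}.\footnote{We read that statement as its proof
requires: the powers of $\epsilon_1$ and $\epsilon_2$ also multiply its first term,
and the exponent printed as $2/p-1$ is $2/(p-1)$.}

\section{Conclusions and perspectives}\label{concl-s}

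The \al{OFFAR$p$} algorithm is a descent method for the function $\Phi_k$, which it
never computes. Both upper complexity bounds of \cite{GJT} follow from this fact by one
summation, with no division of the run into phases and no implicit inequality to solve.
The sharpness of their exponents is a separate matter, treated in
\cite{GJT} and not revisited here.

Two questions remain. Our removal of AS.4 relies on the cancellation of the linear term
in $f(x+d)+f(x-d)$, and we do not know whether this assumption is needed when $p\geq3$.
It would also be interesting to find a counterpart of $\Phi_k$ for the stochastic method
of \cite{GJTsto}, for which \eqref{gnu} need not hold along each realization.

{\small
\begin{thebibliography}{99}

\bibitem{BGMT}
S.~Bellavia, S.~Gratton, B.~Morini and Ph.~L. Toint.
An optimally fast objective-function-free minimization algorithm using random subspaces.
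arXiv:2310.16580, 2023 (revised 2025).

\bibitem{BGMST}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos and Ph.~L. Toint.
Worst-case evaluation complexity for unconstrained nonlinear optimization using
high-order regularized models.
\emph{Mathematical Programming}, 163:359--368, 2017.

\bibitem{CGT}
C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint.
Adaptive cubic regularisation methods for unconstrained optimization. Part~II:
worst-case function- and derivative-evaluation complexity.
\emph{Mathematical Programming}, 130:295--319, 2011.

\bibitem{CJW}
C.~Cartis, S.~Jerad and K.~Welzel.
On global rates for regularization methods based on secant derivative approximations.
arXiv:2509.07580, 2025.

\bibitem{GS}
G.~N. Grapiglia and G.~F.~D. Stella.
An adaptive trust-region method without function evaluations.
\emph{Computational Optimization and Applications}, 82:31--60, 2022.

\bibitem{GJT}
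S.~Gratton, S.~Jerad and Ph.~L. Toint.
Convergence properties of an Objective-Function-Free Optimization regularization
algorithm, including an $\calO(\epsilon^{-3/2})$ complexity bound.
arXiv:2203.09947, 2022. Our numbering refers to the version dated 3 May 2022.

\bibitem{GJTsto}
S.~Gratton, S.~Jerad and Ph.~L. Toint.
A stochastic objective-function-free adaptive regularization method with optimal complexity.
\emph{Open Journal of Mathematical Optimization}, 6, article~5, 2025.
Our numbering refers to arXiv:2407.08018.

\bibitem{JWW}
R.~Jin, X.~Wang and B.~Wang.
Stability and convergence analysis of AdaGrad for non-convex optimization via novel
stopping time-based techniques.
arXiv:2409.05023, 2024.

\bibitem{MT}
N.~Marumo and A.~Takeda.
A general recipe for parameter-free nonconvex optimization via higher-order regularization.
arXiv:2605.30891, 2026.

\bibitem{NP}
Yu.~Nesterov and B.~T. Polyak.
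Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem{Walsh}
J.~L. Walsh.
An inequality for the roots of an algebraic equation.
\emph{Annals of Mathematics}, 25:285--286, 1924.

\bibitem{WZMC}
B.~Wang, H.~Zhang, Z.-M. Ma and W.~Chen.
Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions.
arXiv:2305.18471, 2023.

\bibitem{WWB}
X.~Wu, R.~Ward and L.~Bottou.
WNGrad: learn the learning rate in gradient descent.
arXiv:1803.02865, 2018.

\end{thebibliography}
}

\end{document}
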